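# An Additive Approximation Scheme for Multiple Alignment of Self-Avoiding Protein Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple Protein Alignment consists of superposing $k$ proteins and arranging their atoms in columns, so as to maximize the average of the pairwise *Structal* scores. We consider self-avoiding chains with bounded bond lengths and at most $n$ atoms. For every fixed $\varepsilon>0$, we give a randomized algorithm that finds an alignment within $\varepsilon n$ of the global maximum, in time polynomial in both $n$ and $k$. Gaps and rigid-body displacements are unrestricted, and the proteins need not be similar. The degree of the polynomial depends on $\varepsilon$. The time cannot also be polynomial in $1/\varepsilon$, unless $\mathrm{NP}\subset\mathrm{BPP}$.

## 1 Introduction

The shape of a protein is usually described by the positions of its Cα atoms, listed in the order of the chain. Evolution preserves shapes better than amino acid sequences, so that distant relatives are often recognized by structural comparison. To find what a whole family has in common, one must place all its members in the same frame and decide, consistently, which atoms correspond to each other.

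For two proteins, Andreani, Martínez and Martínez [1] maximize the *Structal* score [6] by a trust region method whose limit points are second-order stationary for one of the active correspondences. They stress that a score is reliable only if its maximum is computed accurately, and they point to applications involving many proteins at once. Kolodny and Linial [10] approximate the global maximum for two proteins in polynomial time, and mention efficient multiple alignment as a further goal. Their method enumerates displacements and applies Dynamic Programming. For $k$ proteins, both steps take time exponential in $k$.

Practical programs for multiple structural alignment, such as [11], are heuristic. Center-star methods give constant-factor guarantees for sums of distances [7, 18]. Approximation schemes are known for structural motifs without gaps [13] and for sequences whose gaps are confined to a band [12]. Unrestricted multiple sequence alignment is NP-hard [17]. If structure is represented by arbitrary contact maps, an approximation scheme may be impossible even for two strings [9]. As far as we know, no polynomial approximation scheme was available for sum-of-pairs structural alignment with unrestricted gaps and unbounded $k$.

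In this paper we give such a scheme, with additive error, for self-avoiding chains with bounded bond lengths (Theorem 5.2). After division by $n$, optimal scores lie between 0 and 20, as in the normalization of [1]. On that scale, any fixed precision can be reached in randomized polynomial time.

The starting point is an observation of [1]: for very similar proteins, correspondences based on proximity work as well as those computed by Dynamic Programming. We prove that a weak form of this holds at every level of similarity. When a correspondence is built by recursive splitting, proximity dictates almost all the splits, and the average atom is affected by only a bounded number of free decisions. We use this fact twice. First, from a bounded sample of proteins we build a *template* of length $O(n)$ that accommodates a nearly optimal alignment of the whole family. Second, the decisions that attach a protein to the template have bounded entropy along a random branch, which allows us to round a linear program.

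Several ideas come from earlier work. The alternative between a harmless split and a split that discards many candidate pairs is due to Saks and Seshadhri [15], for longest increasing subsequences. Density conditions at all scales appear in monotonicity testing [5]. We also use shifted grids [8], exhaustive sampling [2], relaxations of Sherali–Adams type [16] and correlation rounding [3, 14]. The main difficulty here is to prevent the errors and the sample sizes from growing with the depth of the recursion.

Section 2 states the problem, and Section 3 contains two lemmas on recursive splitting. Templates are constructed in Section 4 and the main theorem is proved in Section 5. Section 6 gives the hardness result and Section 7 some conclusions.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm and $[a,b]$ for an interval of integers. Logarithms are natural, unless a base is shown. Shannon entropy is denoted by $H$. We use its chain rule and Pinsker's inequality [4]: two distributions with Kullback–Leibler divergence $\Delta$ are at total variation distance at most $\sqrt{\Delta/2}$.

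## 2 Formulation

A *conformation* is a sequence of points of $\mathbb R^3$, called atoms, with coordinates in angstroms. We are given $k\ge2$ proteins, each with a list of at most $K$ conformations with rational coordinates. The usual rigid problem has $K=1$. Longer lists may represent sampled internal rotations. A *pose* of a protein is the image of one of its conformations under an arbitrary rigid-body displacement.

**Assumption A1.** *Each conformation has at most $n$ atoms. Consecutive atoms are at distance at most 4, and any two atoms are at distance at least 1.*

This assumption is made throughout. Let $P,Q$ be two poses and let $\Phi$ be a list of index pairs $(i,j)$, strictly increasing in both entries. Its *Structal* score is

$$S=\sum_{(i,j)\in\Phi}\varphi(\|P_i-Q_j\|)-10\times gaps,\qquad \varphi(d)=\frac{20}{1+d^2/5}.$$

Here *gaps* is the number of successive pairs $(i,j),(i',j')$ of $\Phi$ with $(i',j')\ne(i+1,j+1)$.

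An *alignment* $\mathcal A$ consists of a pose for each protein and an ordered list of disjoint *columns*. A column is a nonempty set of atoms of different proteins. The atoms of a protein that occur in columns must occur in the order of the chain. For proteins $s\ne t$, the pairs of atoms that share a column form a list $\Phi$, whose score we call $S_{st}$. The problem is:

$$\text{Maximize } V(\mathcal A)=\frac1{k^2}\sum_{s\ne t}S_{st}. \tag{1}$$

Thus, $V$ is the average pairwise score times $1-1/k$. Its supremum is denoted by $V^*$.

We have $|S|\le20n$, $|\varphi'|\le6$ and $d\varphi(d)\le23$. Removing a pair from $\Phi$ lowers $S$ by at most 30. Consequently,

$$\text{removing one atom from a column lowers $V$ by at most } 60/k. \tag{2}$$

Fix $\delta\in(0,1)$ with $1/\delta$ integer. Put $\Lambda=400/\delta$ and $B_0=(2\Lambda+1)^3$. By A1, a ball of radius $\Lambda$ contains at most $B_0$ atoms of a pose. Unless stated otherwise, constants and degrees of polynomials depend only on $\delta$.

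**Lemma 2.1.** *One can compute in polynomial time a list of poses for each protein, with the following property. Some alignment with listed poses satisfies $V\ge V^*-92\delta n$, and each of its columns has diameter at most $\Lambda$ and at least $\delta k$ atoms.*

*Proof.* Start from an alignment with $V\ge V^*-\delta n$. Take a randomly shifted grid of cubes of side $\sigma=\Lambda/2$ and divide each column according to the cubes. Points at distance $d$ are separated with probability at most $\sqrt3d/\sigma$. So, the terms $\varphi$ lost from $S_{st}$ have expected sum at most $40n/\sigma$.

The number of gaps grows by at most the number of occasions on which a removed pair $(i,j)$ is followed by a retained pair $(i+1,j+1)$. This requires one of two bonds to have its ends in different cubes, which has probability at most $14/\sigma$. Hence the expected loss is at most $180n/\sigma\le\delta n$. Fix a shift that loses no more.

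Remove the columns with fewer than $\delta k$ atoms. They contain at most $\delta k^2n$ ordered pairs, so the loss is at most $30\delta n$.

Call two proteins adjacent if they share a column. Each connected component may be translated without changing $V$. We may therefore assume that all atoms are within $k(4n+\Lambda)$ of the origin. Write each displacement as $x\mapsto U(x-Q_1)+y$, where $Q_1$ is the first atom. Round $y$ to $\delta\mathbb Z^3$. Replace $U$ by a rotation within $\delta/n$ of it in operator norm, given by a quaternion with integer entries of size $O(n/\delta)$. There are polynomially many such poses. Each atom moves by at most $5\delta$, so the loss is at most $60\delta n$. The diameters are at most $\sqrt3\sigma+10\delta\le\Lambda$. □

## 3 Dissections

The two lemmas of this section will be needed in the analysis of both algorithms.

A *system* consists of disjoint sequences of items and a set of *contacts*. At most $m$ of the sequences are called *principal*, and they contain $N\ge1$ items in total. A contact is an ordered pair $(a,b)$ of items of different sequences, whose *origin* $a$ is principal. Each item is the origin of at most $B$ contacts, where $B\ge1$. Fix $\eta,\theta\in(0,1]$ and $\beta\in(0,1/3]$.

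A *box* $I$ consists of one interval, possibly empty, of each sequence. Its size $|I|$ is its number of principal items. A contact belongs to $I$ if both its ends do.

A *cut* divides each interval of $I$ into a left and a right part, producing a left and a right box. It is *balanced* if both have size at least $|I|/3$. It *breaks* the contacts of $I$ whose ends it separates. A *window* is an interval of items of $I$, in a principal sequence, lying immediately to the left or immediately to the right of the cut. The *width* of the cut is the largest $r$ such that some window of length $r$ contains the origins of at least $\eta r$ broken contacts. It is zero if there is no such window.

A box is *regular* if each principal sequence has either no items or at least $\theta|I|$ items in it. To *peel* an irregular box is to cut it with one offending sequence on the left and everything else on the right.

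A *dissection* is a binary tree of boxes whose root is the whole system and whose leaves have size 1. Irregular nodes are peeled, and regular internal nodes are divided by balanced cuts. Peeling lowers the number of principal sequences present in both children, so a branch contains at most $m$ irregular nodes.

Let $w(I)$ be the width of the cut used at $I$. This cut breaks at least $\eta w(I)$ contacts, and no contact is broken twice. Therefore,

$$\sum_{I:\ w(I)>\beta|I|}|I|\le GN,\qquad\text{where } G=\frac{B}{\eta\beta}. \tag{3}$$

**Lemma 3.1.** *Let $\Gamma$ be a set of contacts that forms an increasing matching from a principal sequence to another sequence. Let $\mathcal N$ be a set of regular internal nodes of a dissection. Then at most $4\eta N+\sum_{I\in\mathcal N}w(I)$ contacts of $\Gamma$ are broken at nodes of $\mathcal N$.*

*Proof.* Consider only the nodes $I\in\mathcal N$ at which some contact of $\Gamma$ is broken. Since $\Gamma$ is increasing, the origins of these broken contacts lie on the same side of the cut. Let $W(I)$ be the shortest window containing them, and let $r(I)$ be its length. By monotonicity again, every contact of $\Gamma$ in $I$ with origin in $W(I)$ is broken.

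The number of broken contacts of $\Gamma$ is at most $r(I)$. If $r(I)>w(I)$, it is less than $\eta r(I)$. So, it suffices to prove that $\sum r(I)\le4N$.

Suppose, first, that a child of $I$ contains no contact of $\Gamma$. Such children are maximal nodes with that property, so they are disjoint. Since cuts are balanced and $r(I)\le|I|$, these nodes $I$ contribute at most $3N$.

Suppose now that both children contain contacts of $\Gamma$. Define the hull of a node as the smallest interval containing the origins of its contacts of $\Gamma$. Then $W(I)$ lies in the hull of $I$, strictly between the hulls of its children. Hence these windows are pairwise disjoint, and they contribute at most $N$. □

The next lemma compares a cut with those that the dissection itself produces later. For an internal node $I$ and $1\le j<|I|$, let $w_I(j)$ be the width of the cut of $I$ that separates its first $j$ leaves from the others. Let $\overline w(I)$ be the average of $\min\{w_I(j),\beta|I|\}$ over the integers $j$ with $|I|/3\le j\le2|I|/3$.

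**Lemma 3.2.** *There exists $C_0$, depending only on $m,B,\eta,\theta$, such that every dissection satisfies*

$$\sum_I\overline w(I)\le C_0N\beta\log(1/\beta).$$

*Proof.* Let $p(I)$ be the number of principal sequences present in $I$, and define

$$\Psi(I)=(\text{number of contacts of } I)+p(I)|I|.$$

Let $d(J)$ be $\Psi(J)$ minus the sum of $\Psi$ over the children of the internal node $J$. Then $d(J)\ge0$ and $\sum_Jd(J)\le(B+m)N$.

Fix $\gamma\in(0,\beta]$ and an internal node $I$. Put $h=\eta\gamma|I|/(2B)$. The *frontier* of $I$ is the set of its maximal regular descendants $F$ with $|F|\le\max\{h,1\}$. These boxes partition $I$. Call a contact of $I$ *lost* if it belongs to none of them, and let $\ell$ be the number of lost contacts.

An interval of a principal sequence is *dense* if it contains the origins of at least $\eta/4$ lost contacts per item. The union of the dense intervals can be covered by dense intervals in such a way that no item is covered more than twice. So, this union has at most $8\ell/\eta$ items.

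Suppose that $r=w_I(j)\ge\gamma|I|$. Let $W$ be a window that attains this width, lying in sequence $s$. Let $F$ be the frontier box containing the $j$-th leaf. A broken contact that is not lost must belong to $F$, and then $2\le|F|\le h$. There are at most $Bh\le\eta r/2$ such contacts. Thus, $W$ contains the origins of at least $\eta r/2$ lost contacts. We distinguish two cases.

- $F$ has items of $s$. Their number is between $\theta|F|$ and $r$. Together with $W$, they form an interval of length at most $2r$, which is dense. Therefore, the boxes $F$ that occur in this case have total size at most $8\ell/(\eta\theta)$.
- $F$ has no items of $s$. Then $p(F)\le p(I)-1$.

Each $F$ corresponds to at most $|F|$ values of $j$. Moreover,

$$\ell+\sum_F(p(I)-p(F))|F|=\Psi(I)-\sum_F\Psi(F)=\sum_Jd(J),$$

where $J$ runs over $I$ and its descendants strictly above its frontier. Hence,

$$\#\{j: w_I(j)\ge\gamma|I|\}\le\frac8{\eta\theta}\sum_Jd(J). \tag{4}$$

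If $J$ occurs in this sum, all regular nodes on the path from $I$ to $J$ have size greater than $h$. Each has at most $2/3$ of the size of the preceding one. So, a given $J$ occurs for at most $m+1+\log_{3/2}(2B/(\eta\gamma))$ nodes $I$. Summing (4), we obtain

$$\sum_I\#\{j:w_I(j)\ge\gamma|I|\}\le CN\log(1/\gamma),$$

where $C$ depends only on $m,B,\eta,\theta$. The average that defines $\overline w(I)$ has at least $|I|/4$ terms. Therefore,

$$\overline w(I)\le4\int_0^\beta\#\{j:w_I(j)\ge\gamma|I|\}\,d\gamma.$$

Summing over $I$ and integrating gives the result. □

## 4 Template Algorithm

Consider a system in which all sequences are principal. An *alignment of the system* is an ordered list of columns, as in Section 2, such that any two items of a column form a contact in both orders. We will construct a single word of linear length that accommodates almost all the columns of every such alignment.

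Given $\xi\in(0,1)$, put $\theta=\xi/(5m)$ and $\eta=\xi/(20m^2)$. Choose $\beta$ so that $m^2C_0\beta\log(1/\beta)\le\xi/5$. With $G$ as in (3), put

$$\mu=\frac{\xi}{12mG},\qquad L=\lceil1/\mu\rceil,\qquad T=\lceil5G/\xi\rceil.$$

**Algorithm 4.1.** For a box $I$ and an integer $t\le T$, the word $R(I,t)$ is given by the first step that applies. The two sides of a cut are denoted by $I'$ and $I''$.

**Step 1.** If $t=T$, return the empty word.

**Step 2.** If $|I|\le L$, return $L$ copies of the list of items of $I$.

**Step 3.** If $I$ is irregular, peel it and return $R(I',t)R(I'',t)$.

**Step 4.** Find a balanced cut of minimum width. If this width is at most $\beta|I|$, return $R(I',t)R(I'',t)$.

**Step 5.** Consider all balanced cuts for which the number of items of each sequence in $I'$ is a multiple of $\lfloor\mu|I|\rfloor$. Return the concatenation of the words $R(I',t+1)R(I'',t+1)$ over these cuts.

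**Lemma 4.1.** *Let $R=R(I,0)$, where $I$ is the whole system. For fixed $m,B,\xi$, this word has length $O(N)$ and is computed in polynomial time. For every alignment of the system there is an injective map $f$, from all but at most $\xi N$ of its columns to positions of $R$, such that:*

1. *the item $R_{f(c)}$ belongs to column $c$;*
2. *$f(c)<f(c')$ whenever $c$ precedes $c'$ and some sequence meets both columns.*

*Proof.* Step 5 uses at most $q=(1+2/\mu)^m$ cuts. By induction, the length is at most $Lq^TN$ and the number of calls is at most $2q^TN$. Each call examines at most $(N+1)^m$ cuts.

Given an alignment, order all the items linearly, respecting every sequence and keeping each column contiguous. We follow the recursion, selecting one cut at each occurrence of Step 5. Put the first $\lfloor|I|/2\rfloor$ items of $I$ on the left. Then, in each sequence, round their number down to a multiple of $\lfloor\mu|I|\rfloor$. This moves at most $m\mu|I|\le|I|/12$ items. Since $|I|>L\ge12$, the cut is balanced. It splits at most $1+m\mu|I|\le2m\mu|I|$ columns contained in $I$.

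Complete the resulting tree arbitrarily to a dissection. Discard the columns that are not contained in a box of this tree treated by Step 2. We count them according to the step responsible.

- *Step 5.* Its cuts have width greater than $\beta|I|$. By (3), they split at most $2m\mu GN=\xi N/6$ columns.
- *Step 1.* An item that reaches this step lies in $T$ boxes treated by Step 5. By (3), there are at most $GN/T\le\xi N/5$ such items.
- *Step 3.* Peeling $I$ splits fewer than $\theta|I|$ columns, and an item lies in at most $m$ peeled boxes. The total is at most $\theta mN=\xi N/5$.
- *Step 4.* Here $w(I)\le\overline w(I)$, by minimality. Apply Lemma 3.1 to the matching that the alignment induces on each pair of sequences. By Lemma 3.2, at most $m^2(4\eta+C_0\beta\log(1/\beta))N\le2\xi N/5$ columns are split.

The sum is less than $\xi N$. A box treated by Step 2 contains at most $L$ columns. Map the $i$-th of them to an occurrence of one of its items in the $i$-th copy of the list. The words of these boxes appear in $R$ in the left-to-right order of the tree, so both properties hold. □

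A *template* is a finite sequence $R$ of points of $\mathbb R^3$. An alignment *follows* $R$ if it uses the poses listed in Lemma 2.1 and its columns can be assigned increasing positions $p$, so that all atoms of the column at $p$ lie within $\Lambda$ of $R_p$.

Lemma 4.1 may reorder columns that share no sequence. We now show that, for a suitable sample of bounded size, this reordering does little harm to the proteins outside the sample.

**Theorem 4.1.** *There is a constant $C_1\ge1$ for which the following holds. One can compute in polynomial time a family of templates of length at most $C_1n$, one of which is followed by an alignment with $V\ge V^*-392\delta n$.*

*Proof.* Choose an integer $m_0$ with $(1-\delta)^{m_0}\le\delta^2$, and put

$$m_1=m_0/\delta^2,\qquad m=m_0+m_1,\qquad\zeta=\delta^2/m_0,\qquad\xi=\zeta^2\delta/m.$$

For each set of at most $m$ proteins and each choice of their listed poses, form the system whose contacts are the pairs of atoms of different proteins at distance at most $\Lambda$. Apply Algorithm 4.1 with $B=mB_0$. The resulting words are the templates.

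Take the alignment of Lemma 2.1 and number its columns $1,\dots,\nu$, where $\nu\le n/\delta$. Let $A_z$ be the set of columns that meet protein $z$.

A random protein meets a given column with probability at least $\delta$. So, there are proteins $u_1,\dots,u_{m_0}$ that together meet all but at most $\delta^2\nu\le\delta n$ columns. Partition the columns they meet into classes $\mathcal C_i\subset A_{u_i}$.

For $A\subset[1,\nu]$, let $A^+$ be the set of $c\in A$ such that $A$ has density at least $\zeta$ in every interval $[c,c']\subset[1,\nu]$. Define $A^-$ in the same way, with intervals ending at $c$. Then

$$|A\setminus A^+|\le\zeta\nu,\qquad|A\setminus A^-|\le\zeta\nu. \tag{5}$$

To prove the first bound, take the leftmost offending element and an interval that witnesses it. Then take the leftmost offending element beyond that interval, and so on. This covers all offending elements by disjoint intervals in which $A$ has density less than $\zeta$. The second bound is symmetric.

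Put $F_{z,i}=(A_z\cap\mathcal C_i)^+$. Let $e_i(z,c)$ be the least element of $F_{z,i}$ greater than $c$. Set $e_i(z,c)=\infty$ if there is none, or if $c\notin A_z$. Given proteins $z_1,\dots,z_{m_1}$, call $(z,c)$ *exceptional* if, for some $i$,

$$e_i(z,c)<e_i(z_j,c)\quad\text{for all } j=1,\dots,m_1.$$

If $z,z_1,\dots,z_{m_1}$ are independent and uniform, symmetry shows that this has probability at most $m_0/(m_1+1)$. Fix $z_1,\dots,z_{m_1}$ for which at most $\delta^2k\nu\le\delta kn$ pairs are exceptional.

Apply Lemma 4.1 to the alignment restricted to the proteins $u_i$ and $z_j$. We obtain a template $R$, a map $f$, and a set $E$ of at most $\zeta^2\delta n$ discarded columns. Let $E^*$ be the set of $c$ such that $E$ has density at least $\zeta^2$ in some interval $[c,c']$. Then $E\subset E^*$, and the same covering argument gives $|E^*|\le|E|/\zeta^2\le\delta n$.

Keep the atom of protein $z$ in column $c$ only if:

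- $c\in F_{z,i}^-$ for some $i$;
- $(z,c)$ is not exceptional;
- $c\notin E^*$.

By (5), the first condition removes at most $\delta kn+2km_0\zeta\nu\le3\delta kn$ atoms. Each of the others removes at most $\delta kn$. By (2), the loss in $V$ is at most $300\delta n$.

We claim that $f(c)<f(c')$ whenever a protein $z$ keeps atoms in columns $c<c'$. Let $c'\in\mathcal C_i$. If $c\in\mathcal C_i$, both columns meet $u_i$ and the claim follows from Lemma 4.1.

Otherwise, put $\ell=c'-c+1$. Since $c'\in F_{z,i}^-$, the interval $[c,c']$ contains at least $\zeta\ell$ elements of $F_{z,i}$, all greater than $c$. So, $[e_i(z,c),c']$ has length at least $\zeta\ell$. Since $(z,c)$ is not exceptional, there is $j$ with $e=e_i(z_j,c)\le e_i(z,c)$. In particular, $c\in A_{z_j}$ and $e\in F_{z_j,i}$. Therefore, $[e,c']$ contains at least $\zeta^2\ell$ elements of $A_{z_j}\cap\mathcal C_i$. Since $c\notin E^*$, one of them, say $c''$, is not in $E$. Protein $z_j$ meets $c$ and $c''$, while $u_i$ meets $c''$ and $c'$. Hence

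$$f(c)<f(c'')\le f(c').$$

By the claim, sorting the remaining columns by $f$ gives a valid alignment and changes no pairwise score. The point $R_{f(c)}$ belongs to the original column $c$, whose diameter is at most $\Lambda$. So, this alignment follows $R$. □

## 5 Superposition Algorithm

Fix a template $R$ of length $N$, with $1\le N\le C_1n$. A pose defines a system with two sequences. The principal one consists of the positions of $R$, and the other one of the atoms. A position $p$ is in contact with the atoms within $\Lambda$ of $R_p$. Thus, we may take $m=1$, $\theta=1$ and $B=B_0$.

In this section, put $\xi=\delta/C_1$, so that $\xi N\le\delta n$, and $\eta=\xi/4$. Choose $\beta$ with $C_0\beta\log(1/\beta)\le\xi$. With $G$ as in (3), put $\mu=\xi/G$, $L=\lceil1/\xi\rceil$ and $q=1+B_0/\mu$.

### 5.1 Strategies

Build a random binary tree $\mathcal T$ on $[1,N]$, common to all proteins. Each interval with at least two positions is divided at a balanced place, chosen uniformly and independently. The maximal nodes of size at most $L$ are called *blocks*. There are at most $1+3\delta n$ of them.

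Let $I$ be a box whose positions form a node of $\mathcal T$. Among the cuts of $I$ that divide the positions as $\mathcal T$ does, we select a *menu*.

- If one of these cuts has width at most $\beta|I|$, the node is *forced*. Its menu contains only the leftmost cut of minimum width.
- Otherwise, the node is *free*. For each cut, let $\chi\le B_0|I|$ be the number of contacts of $I$ whose atom goes to the left. The menu contains the leftmost cut for each value of $\lfloor\chi/(\mu|I|)\rfloor$. It has at most $q$ entries.

A *strategy* of a protein chooses a listed pose. Then, starting from the root, it chooses a cut from the menu at each node above the blocks. Finally, at each block, it chooses an increasing matching formed by contacts of the current box. There are at most $(B_0+1)^L$ such matchings. Any strategies of the $k$ proteins define an alignment that follows $R$.

**Lemma 5.1.** *Let $\mathcal A$ follow $R$. There are strategies, depending on $\mathcal T$, whose alignment has expected value at least $V(\mathcal A)-180\delta n$.*

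*Proof.* Fix a protein in its pose in $\mathcal A$, and let $\Gamma$ be its matching with the positions of $R$. At a free node, some cut breaks no contact of $\Gamma$. Choose the menu entry with the same value of $\lfloor\chi/(\mu|I|)\rfloor$. It breaks fewer than $\mu|I|$ contacts of $\Gamma$. By (3), free nodes break at most $\mu GN=\xi N$ of them.

For the analysis, continue this rule below the blocks, obtaining a dissection. Let $\rho_I(j)$ be the minimum width of a cut of $I$ with $j$ positions on the left. Let $j_I$ be the place drawn by $\mathcal T$. The box $I$ is determined before $j_I$ is drawn, and $\rho_I(j)\le w_I(j)$ for all $j$. Therefore, by Lemma 3.2,

$$\mathbb E\sum_{I\text{ forced}}w(I)\le\mathbb E\sum_I\min\{\rho_I(j_I),\beta|I|\}\le\mathbb E\sum_I\overline w(I)\le\xi N.$$

By Lemma 3.1, forced nodes break at most $2\xi N$ contacts of $\Gamma$ in expectation. At each block, choose the surviving contacts of $\Gamma$. Each protein loses at most $3\delta n$ atoms in expectation, and (2) gives the result. □

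The *label* of protein $s$ at a block $v$ records:

1. its *color*, which is $s$ modulo $1/\delta$;
2. the positions of $v$ that it occupies;
3. for each occupied position $p$, the vector from $R_p$ to the atom, rounded to $\delta\mathbb Z^3$;
4. for successive occupied positions, whether their atoms are consecutive in the chain.

The number of possible labels at a block is at most a constant $C_2$.

For two labels of different colors, let $g_v(\lambda,\lambda')$ be the score of the pairs matched in $v$, computed with the rounded coordinates. It is determined by the labels. For equal colors, put $g_v=0$. Then $|g_v|\le20|v|$. Writing $\lambda_{s,v}$ for the label of $s$ at $v$, define

$$\widetilde V=\frac1{k^2}\sum_{s,t}\sum_vg_v(\lambda_{s,v},\lambda_{t,v}).$$

Omitting pairs of equal color changes $V$ by at most $20\delta n$. Ignoring gaps between blocks changes it by at most $30\delta n$, and rounding by at most $12\delta n$. Hence

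$$|\widetilde V-V|\le62\delta n. \tag{6}$$

### 5.2 Linear program and rounding

A *history* at a block consists of a pose and of admissible choices along the branch from the root to that block, including the final matching. Since $\mathcal T$ has depth $O(\log N)$, each protein has polynomially many histories.

Put $H_0=G\log q+L\log(B_0+1)$. Choose a constant $M$ so large that

$$\sum_{r=1}^{M-2}\frac1r\ge(90/\xi)^2(H_0+\log C_2). \tag{7}$$

For each tuple $(s_1,\dots,s_M)$ of proteins, with repetitions allowed, and each block $v$, the linear program has as unknown a probability distribution on $M$-tuples of their histories at $v$. The constraints are:

- (a) For a fixed tuple, any two blocks induce the same joint law on the poses and the choices at their common ancestors.
- (b) Permuting the tuple permutes the coordinates of the distribution.
- (c) The law of the first $M-1$ histories does not depend on $s_M$.

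A feasible point defines the following experiment. Choose $v$ with probability $|v|/N$. Independently, choose $s_1,\dots,s_M$ uniformly. Then draw their histories at $v$. Let $Y_i$ consist of $s_i$ and its pose, let $X_i=(X_i^1,X_i^2,\dots)$ be its subsequent choices, and let $\lambda_i$ be its label. Shorter branches are padded with a fixed symbol.

Given $v$, the pairs $(Y_i,X_i)$ are exchangeable. Moreover, $v$ is independent of $(Y_1,\dots,Y_M)$, and $s_i$ is independent of the other histories. The linear objective to be maximized is

$$N\,\mathbb E\big[g_v(\lambda_1,\lambda_2)/|v|\big]. \tag{8}$$

The program has polynomial size. Any strategies of the $k$ proteins give a feasible point, made of point masses, whose value is $\widetilde V$.

**Algorithm 5.1.**

**Step 1.** Draw $\mathcal T$ and solve the linear program. All laws below refer to its optimal solution.

**Step 2.** Choose $r\in[1,M-2]$ with probability proportional to $1/r$.

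**Step 3.** *Guides.* Draw $Y_1,\dots,Y_r$. Going down from the root, draw the joint choices of these $r$ guides at every node, conditionally on $Y_{\le r}$ and on their choices at its ancestors.

**Step 4.** For each protein $s=1,\dots,k$, independently:

**Step 4.1.** Set $s_{r+1}=s$ and draw its pose conditionally on $s_{r+1}$ and $Y_{\le r}$.

**Step 4.2.** Going down from the root, draw its choice at each node of level $\ell$ from the law of $X_{r+1}^\ell$ given $(Y_{\le r+1},X_{\le r}^{\le\ell},X_{r+1}^{<\ell})$. If the condition has probability zero, make any admissible choice.

**Step 5.** Return the alignment defined by the $k$ strategies of Step 4.

By (a), the law used at a node does not depend on the block below it. So, the algorithm is well defined, and the guides have the correct joint law along every branch. The guides themselves are not part of the output.

**Theorem 5.1.** *If $\mathcal A$ follows $R$, the output of Algorithm 5.1 has expected value at least $V(\mathcal A)-305\delta n$.*

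*Proof.* Fix $\mathcal T$ and $r$, and put $Z_r=(v,Y_{\le r},X_{\le r})$. The rounding departs from the linear program in two ways. A protein does not see the later choices of the guides, and different proteins act independently. We bound both effects.

Let $\pi$ be the law of $(Z_r,Y_{r+1},X_{r+1})$ in the linear program. Let $\pi'$ be its law when $(Y_{r+1},X_{r+1})$ is produced by Step 4 for a uniformly random protein. Both have the same marginal on $Z_r$, and the same marginal on $(v,Y_{\le r+1})$. With entropies computed in the experiment of the linear program, define

$$a_r=\frac1rH(X_{\le r}\mid v,Y_{\le r}),\qquad c_r=\sum_\ell H\big(X_{r+1}^\ell\mid v,Y_{\le r+1},X_{\le r+1}^{<\ell},X_{\le r}^\ell\big).$$

By construction,

$$\pi'(X_{\le r+1}\mid v,Y_{\le r+1})=\pi(X_{\le r}\mid v,Y_{\le r})\prod_\ell\pi\big(X_{r+1}^\ell\mid v,Y_{\le r+1},X_{\le r+1}^{<\ell},X_{\le r}^\ell\big).$$

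So, the divergence $\Delta_r=\mathbb E_\pi\log(\pi/\pi')$ equals $ra_r+c_r-(r+1)a_{r+1}$. By the chain rule,

$$(r+1)a_{r+1}=\sum_{i=1}^{r+1}\sum_\ell H\big(X_i^\ell\mid v,Y_{\le r+1},X_{\le r+1}^{<\ell},X_{<i}^\ell\big).$$

Each inner sum is at least $c_r$, by exchangeability and because conditioning does not increase entropy. Thus $c_r\le a_{r+1}$, and

$$\Delta_r\le r(a_r-a_{r+1}). \tag{9}$$

We next bound $a_1$. The law of $(v,Y_1,X_1)$ is obtained by drawing a complete strategy, as in Step 3, and then drawing $v$ independently. By (3), for every strategy, the expected number of free nodes above $v$ is at most $G$. The menu at a node is determined by the preceding history. Therefore, a forced node contributes no entropy, a free node at most $\log q$, and the block at most $L\log(B_0+1)$. Hence $a_1\le H_0$.

Now let $J_r$ be the mutual information of $\lambda_{r+1}$ and $\lambda_{r+2}$ given $Z_r$. Put $b_r=H(\lambda_{r+1}\mid Z_r)\le\log C_2$. Since $Z_{r+1}$ determines $Z_r$ and $\lambda_{r+1}$, exchangeability gives

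$$0\le J_r\le b_r-b_{r+1}. \tag{10}$$

The bounds (9) and (10) telescope:

$$\sum_{r=1}^{M-2}\frac{\Delta_r+J_r}r\le H_0+\log C_2.$$

By (7), the mean of $\Delta_r+J_r$ over Step 2 is at most $(\xi/90)^2$.

Given $r$, the expected value of $\widetilde V$ for the output is $N\,\mathbb E[g_v(\lambda,\lambda')/|v|]$, where $\lambda,\lambda'$ are independent labels drawn from $\pi'(\cdot\mid Z_r)$. Repeated proteins cause no discrepancy, since equal colors contribute zero. The optimum of (8) is the same expression with $(\lambda_{r+1},\lambda_{r+2})$ in place of $(\lambda,\lambda')$.

By Pinsker's inequality, the two conditional laws of the pair of labels are at mean total variation distance at most $\sqrt{J_r/2}+2\sqrt{\Delta_r/2}$. Since $|g_v|/|v|\le20$, the two values differ by at most $90N\sqrt{\Delta_r+J_r}$. By Jensen's inequality, the mean of this bound over $r$ is at most $\xi N\le\delta n$.

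By Lemma 5.1 and (6), the optimum of (8) has mean at least $V(\mathcal A)-242\delta n$ over $\mathcal T$. Rounding loses at most $\delta n$, and passing from $\widetilde V$ to $V$ loses at most $62\delta n$. □

**Theorem 5.2.** *For every fixed $\varepsilon\in(0,1)$ there is a randomized algorithm that, given $k$ proteins satisfying Assumption A1, returns with probability at least $1/2$ an alignment such that*

$$V\ge V^*-\varepsilon n.$$

*Its expected running time is $(knK)^{C(\varepsilon)}$ times a polynomial in the bit length of the coordinates, where $C(\varepsilon)$ depends only on $\varepsilon$.*

*Proof.* Take $\delta=1/\lceil1400/\varepsilon\rceil$. Run Algorithm 5.1 on every nonempty template of Theorem 4.1. Return the best of the outputs and the alignment without columns. By Theorems 4.1 and 5.1, the nonnegative variable $V^*-V$ has mean at most $697\delta n\le\varepsilon n/2$. Markov's inequality gives the probability bound. There are polynomially many linear programs, each of polynomial size, and their rational solutions can be sampled in expected polynomial time. □

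**Remark.** The best of $t$ independent runs fails with probability at most $2^{-t}$. For families with $V^*\ge cn$, where $c>0$ is fixed, the theorem also gives arbitrarily small relative error.

## 6 Dependence on the precision

For two proteins, the time in [10] is polynomial in the reciprocal of the error. We now show that this cannot be expected when $k$ is unbounded. The reduction is a geometric version of the hardness of quadratic optimization over complex numbers of modulus one [19].

**Theorem 6.1.** *There is an absolute constant $c>0$ such that computing $V^*$ within $cn^{-10}$ is NP-hard, even with $K=1$ and under Assumption A1. Hence, unless $\mathrm{NP}\subset\mathrm{BPP}$, the guarantee of Theorem 5.2 cannot be obtained in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* We reduce from 3-colorability of a connected graph with at least one edge. For each edge, add a new vertex adjacent to its two ends. This preserves 3-colorability, and the edges of the new graph are partitioned into triangles. Let $k$ be its number of vertices, and let $n\ge k$ be three times its number of edges.

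Assign to each edge its own three consecutive indices of $[1,n]$. On these indices, let $u_s\in\mathbb Z^n$ equal $(1,-2,1)$ for one end of the edge, $(-1,2,-1)$ for the other end, and zero for all other vertices. Put $\alpha_i=3.8(i-(n+1)/2)$. For each $s$, the vectors $(1,\dots,1)$, $\alpha$ and $u_s$ are mutually orthogonal. For $s\ne t$, the product $u_s^Tu_t$ is $-6$ if the vertices are adjacent, and zero otherwise.

Let $\kappa=c_0/n$, where $c_0$ is a small absolute rational constant, and let $\tau=\kappa/(5n^2)$. Protein $s$ has atoms $(\alpha_i,\tau u_{s,i},0)$, so that A1 holds. In any pose, its atoms are $y_s+\alpha_ia_s+\tau u_{s,i}z_s$, with $a_s,z_s$ orthonormal.

In the *full* alignment, column $i$ contains all the $i$-th atoms. The sum of squared distances over its unordered matched pairs is

$$E=E_0+\sum_{s<t}\big(n\|y_s-y_t\|^2+\|\alpha\|^2\|a_s-a_t\|^2\big)+6\tau^2\sum_{\{r,s,t\}}\|z_r+z_s+z_t\|^2.$$

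Here $E_0=2n(2k-3)\tau^2$, and the last sum runs over the triangles of the partition.

Let $F=\sum_{s<t}(20n-S_{st})$. For the full alignment, $4E/(1+E/5)\le F\le4E$. For any other alignment, $F\ge20$.

If the graph is 3-colorable, take all $y_s$ equal and all $a_s$ equal. Choose $z_s$, according to the color, among three directions at mutual angles $2\pi/3$. Then $F\le4E_0$.

Conversely, suppose that $E<E_1=E_0+\tau^2\kappa^2$. Then $\|a_s-a_1\|\le\kappa$ for all $s$, and every triangle sum has norm at most $\kappa$. Project the vectors $z_s$ onto $a_1^\perp$ and normalize them. They move by $O(\kappa)$. The vectors of adjacent vertices then have a sum of norm $1+O(\kappa)$, so their angles differ by $\pm2\pi/3+O(\kappa)$. Following a spanning tree, every vector is within $O(n\kappa)$ of one of three fixed directions at mutual angles $2\pi/3$. For small $c_0$, the nearest direction defines a proper coloring.

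Thus, if the graph is not 3-colorable, $E\ge E_1$ for all poses. Since $E_1^2\le25n^4\tau^4=\tau^2\kappa^2$, every alignment satisfies

$$F\ge4E_1-E_1^2\ge4E_0+3\tau^2\kappa^2.$$

The values of $V^*$ in the two cases are therefore separated by at least $6\tau^2\kappa^2/k^2=\Omega(n^{-10})$. □

## 7 Final remarks

For self-avoiding chains with bounded bond lengths, the global maximum of (1), divided by $n$, can be approximated to any fixed precision in randomized polynomial time, whatever the number of proteins. Self-avoidance enters the proof only through the bound $B_0$ on the number of atoms near a point. That bound limits the number of free decisions, which controls both the length of the template and the entropy in the rounding.

The result is a statement about complexity. The exponent $C(\varepsilon)$ given by the proof is far too large for computation, and we report no experiments. Since the error is additive, nothing is asserted about the relative error for families whose optimal score is $o(n)$.

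Two questions remain open. The first is whether the exponent can be made independent of $\varepsilon$, which Theorem 6.1 does not exclude. The second is whether explicit lists of conformations can be replaced by an unbounded number of continuous internal rotations, as in the flexible alignments proposed in [1].
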